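# Extrapolation by Least Squares: A Short Proof for Bilinear Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear predictor can be accurate on combinations of inputs that never occur together in training. Netanyahu et al. (2023) quantify this for bilinear transduction, using a matrix completion formula, perturbation theory for singular values and pseudoinverses, and a limit from finite to general spaces. We give a short proof that needs none of these. One least-squares fit puts the learned embeddings in the same coordinates as the true ones, and the triangle and Cauchy–Schwarz inequalities do the rest. The argument gives an optimal inequality for the unseen block and lowers the constant in the theorem from 64 to 16. We also show that the non-degeneracy parameter has to be normalized as in the appendix of the original paper: with the main-text normalization, the statement is false for small values of that parameter.

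## 1 Introduction

Low training risk implies low test risk when the test distribution has bounded density with respect to the training distribution. Outside the training support, some further structure is needed. Netanyahu et al. (2023) propose *bilinear transduction*, which writes a query as a training point plus a difference and predicts with an inner product of embeddings of the two. Their main theorem considers a $2\times2$ array of product distributions, three of which are covered in training. It bounds the test risk by a multiple of the training risk, even when the test data come from the fourth.

The difficulty is that a bilinear function determines its embeddings only up to a change of basis, so similar predictions can come from very different embeddings. The original proof avoids comparing embeddings. It expresses the fourth block through a pseudoinverse and perturbs that expression. Our observation is that ordinary least squares supplies a basis in which the embeddings can be compared directly. Least squares is an orthogonal projection, so it cannot enlarge the error, and no perturbation theory is needed.

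We (i) state the guarantee in Section 3, (ii) examine its sharpness and its normalization on two small examples in Section 4, and (iii) prove it from first principles in Appendix A. The substance of the proof is Lemma A.1.

## 2 Setup

**Notation.** Let $\mathcal X$ be a normed input space, $h_\star:\mathcal X\to\mathbb R^K$ the ground truth, and $h_\theta$ a randomized predictor. We write $|\cdot|$ for the Euclidean norm and $\lambda_{\min}$ for the smallest eigenvalue. The square-loss risk under a distribution $\mathcal D$ is
$$\mathcal R(h_\theta;\mathcal D)=\mathbb E_{x\sim\mathcal D}\,\mathbb E_{y\sim h_\theta(x)}|y-h_\star(x)|^2 .$$
As in the original analysis, all maps are measurable and the embeddings have finite second moments (see also Appendix A.4).

**Bounded density ratio.** For measures $\mu,\nu$, the notation $\mu\ll_\kappa\nu$ means that $\mu(B)\le\kappa\nu(B)$ for every event $B$. In that case $\int\phi\,d\mu\le\kappa\int\phi\,d\nu$ for every $\phi\ge0$.

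## 3 Conditions and Guarantee for Out-of-Support Generalization

The model and the conditions in this section are those of Netanyahu et al. (2023).

### 3.1 Transductive Predictors

Let $\mathcal D_{\rm train}$ be concentrated on a set $\mathcal X_{\rm train}$, and fix $\rho>0$. Given a query $x$, an *anchor* $x'$ is drawn from $\mathcal D_{\rm train}$, conditioned on $x-x'$ lying within distance $\rho$ of the set $\mathcal X_{\rm train}-\mathcal X_{\rm train}$. We call this conditional law $\mathcal D_{\rm trns}(x)$. With $\Delta x=x-x'$, the $k$-th coordinate of the prediction $h_\theta(x)$ is
$$\bar h_{\theta,k}(\Delta x,x')=\langle f_{\theta,k}(\Delta x),\,g_{\theta,k}(x')\rangle ,$$
where both embeddings take values in $\mathbb R^p$.

Let $\bar{\mathcal D}_{\rm train}$ and $\bar{\mathcal D}_{\rm test}$ be the laws of $(\Delta x,x')$ when the query is drawn from $\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}$, respectively. For a training query the conditioning is vacuous, so under $\bar{\mathcal D}_{\rm train}$ the query and the anchor are independent draws from $\mathcal D_{\rm train}$.

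### 3.2 Bilinear Representations and the Risk Bound

The first condition describes the $2\times2$ array.

**Assumption 3.1 (Combinatorial coverage).** There are distributions $\mu_1,\mu_2$ of differences and $\nu_1,\nu_2$ of anchors such that
$$\sum_{(i,j)\ne(2,2)}\mu_i\otimes\nu_j\ll_\kappa\bar{\mathcal D}_{\rm train},\qquad \bar{\mathcal D}_{\rm test}\ll_\kappa\sum_{i,j}\mu_i\otimes\nu_j .$$

The other two say that the ground truth has rank $p$, and that all $p$ directions are visible on the block $\mu_1\otimes\nu_1$.

**Assumption 3.2 (Bilinear ground truth).** For each $k$ there are $\mathbb R^p$-valued maps $f_{\star,k},g_{\star,k}$ such that $\bar h_{\star,k}(\Delta x,x')=\langle f_{\star,k}(\Delta x),g_{\star,k}(x')\rangle$ satisfies $|\bar h_{\star,k}|\le M$. For every $x$, we have $h_{\star,k}(x)=\bar h_{\star,k}(x-x',x')$ almost surely over $x'\sim\mathcal D_{\rm trns}(x)$.

**Assumption 3.3 (Non-degeneracy).** For some $\sigma>0$ and every $k$,
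$$\lambda_{\min}\big(\mathbb E_{\mu_1}[f_{\star,k}f_{\star,k}^\top]\big)\cdot\lambda_{\min}\big(\mathbb E_{\nu_1}[g_{\star,k}g_{\star,k}^\top]\big)\ge\sigma^2 .$$

**Theorem 1.** *Under Assumptions 3.1–3.3, every predictor as above with $\mathcal R(h_\theta;\mathcal D_{\rm train})\le\sigma^2/(4\kappa)$ satisfies*
$$\mathcal R(h_\theta;\mathcal D_{\rm test})\le\kappa^2\Big(1+16\frac{M^4}{\sigma^4}\Big)\,\mathcal R(h_\theta;\mathcal D_{\rm train}).$$

The proof is in Appendix A.

**Remark 3.1 (The meaning of $\sigma$).** Netanyahu et al. use two normalizations. Their Theorem 2, which carries their analysis, uses the product of eigenvalues above. Their main text instead bounds each eigenvalue below by the square of a parameter, which we call $\tau$, and their proof of Theorem 1 substitutes $\sigma=\tau$.

The main-text hypothesis gives Assumption 3.3 with $\sigma=\tau^2$ for every $\tau$. For $\tau\ge1$ it also gives it with $\sigma=\tau$, so Theorem 1 then implies their statement exactly as printed. For $\tau<1$ the substitution is not justified, and Section 4 shows that the printed statement is false for every $\tau\le1/2$. Theorem 1 is the statement their argument establishes, with 16 in place of 64.

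## 4 Examples

Two examples answer two questions about the statement. The proof does not depend on either.

**Does the short argument lose anything?** Lemma A.1 bounds the error on the unseen block in terms of the errors $\epsilon_{11},\epsilon_{12},\epsilon_{21}$ on the seen blocks. Let $\mu_i$ and $\nu_j$ be point masses, and let the truth and the predictor be the rank-one tables
$$h=\begin{pmatrix}\sigma&M\\ M&\dfrac{M^2}{\sigma}\end{pmatrix},\qquad 
\hat h=\begin{pmatrix}\sigma-\epsilon_{11}&M+\epsilon_{12}\\ M+\epsilon_{21}&\dfrac{(M+\epsilon_{12})(M+\epsilon_{21})}{\sigma-\epsilon_{11}}\end{pmatrix}.$$
These give equality in the lemma for all $0\le\epsilon_{11}<\sigma\le M$ and $\epsilon_{12},\epsilon_{21}\ge0$. Under the hypotheses of the lemma, a $2\times2$ table is therefore the worst case over all ranks and all distributions.

**Is the normalization in Remark 3.1 necessary?** Take $\mathcal X=\mathbb R$, $p=K=1$ and $\rho=1/2$. Let $\mathcal D_{\rm train}$ be uniform on $\{0,1\}$ and let $\mathcal D_{\rm test}=\delta_2$. Then $\bar{\mathcal D}_{\rm train}$ is uniform on $(0,0),(1,0),(0,1),(-1,1)$, and $\bar{\mathcal D}_{\rm test}=\delta_{(1,1)}$. Assumption 3.1 holds with $\mu_1=\nu_1=\delta_0$, $\mu_2=\nu_2=\delta_1$ and $\kappa=4$.

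Fix $0<\tau\le1/2$ and set $f_\star\equiv g_\star\equiv\tau$ and $h_\star\equiv\tau^2$. Both eigenvalues equal $\tau^2$, and $M=\tau^2$. For $0<\eta<1$, choose
$$f_\theta(-1)=f_\theta(0)=\eta\tau,\qquad f_\theta(1)=\tau,\qquad g_\theta(0)=\tau,\qquad g_\theta(1)=\tau/\eta .$$
The only training pair with an error is $(0,0)$, so
$$\mathcal R(h_\theta;\mathcal D_{\rm train})=\frac{(1-\eta)^2\tau^4}{4}\le\frac{\tau^2}{4\kappa},\qquad \mathcal R(h_\theta;\mathcal D_{\rm test})=\frac{(1-\eta)^2\tau^4}{\eta^2}.$$
As $\eta\to0$ the test risk diverges while $\kappa$, $M$ and $\tau$ stay fixed. No change of constant can repair the statement with $\tau$ in place of $\sigma$.

## 5 Related Work

The closest work is that of Netanyahu et al. (2023). Following Shah et al. (2020), they write the missing block of a finite matrix as $\mathbf M_{21}\mathbf M_{11}^\dagger\mathbf M_{12}$. They control its perturbation with Weyl's inequality and a pseudoinverse bound of Meng and Zheng (2010), and then reach general spaces through simple functions and dominated convergence. Lemma A.1 replaces this whole chain. We keep their two routine outer steps, the change of measure and the sum over output coordinates. Hamm and Huang (2021) study perturbations of the same matrix formula in a broad class of norms. More recently, Ousherovitch and Wang (2026) carry the transductive bound over to task extrapolation, and Jung et al. (2026) invoke a bound of this kind as a prior result.

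Comparing learned factors with true factors is an established idea. Simchowitz et al. (2023) control the unseen block through factor recovery, in the harder setting of gradual spectral decay. Their analysis uses balanced embeddings, perturbation of truncated singular value decompositions, and limiting arguments. Aligning two factorizations by regression is also known: it is a step in the tall–wide estimator of Bai and Ng (2021). Here the regression is onto the unknown true embedding and serves only as a proof device. In the exact-rank setting it reduces factor recovery to the single line (A.4).

## 6 Discussion

The guarantee for bilinear transduction follows from one projection and one identity, read first on a seen block and then on the unseen one. The learned rank enters only once, when we invert a square matrix. Like the original theorem, ours therefore requires the learned and true embeddings to have the same dimension. Although Lemma A.1 is optimal, we do not claim that the constant 16 is. It would be interesting to know whether least-squares alignment also shortens the analysis under spectral decay.

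## Appendix A: Theoretical Results

Appendix A.1 bounds the error on the unseen block. Appendix A.2 converts this into a risk bound, and Appendix A.3 deduces Theorem 1. Appendix A.4 comments on the hypotheses.

### A.1 Extrapolation to the Unseen Block

Let $\mu_1,\mu_2$ be distributions on a space $\mathcal W$, and $\nu_1,\nu_2$ distributions on a space $\mathcal V$. For maps $a$ on $\mathcal W$ and $b$ on $\mathcal V$, write $\|a\|_i$ and $\|b\|_j$ for the norms in $L^2(\mu_i)$ and $L^2(\nu_j)$. Write $\|\cdot\|_{ij}$ for the norm in $L^2(\mu_i\otimes\nu_j)$.

Call an $\mathbb R^p$-valued map $a$ on either space *$c$-spread* if $\|\langle a,z\rangle\|_1\ge c|z|$ for all $z\in\mathbb R^p$. Equivalently, its second-moment matrix under $\mu_1$ (or $\nu_1$) has smallest eigenvalue at least $c^2$. Squaring and integrating the Cauchy–Schwarz inequality gives
$$\|\langle a,b\rangle\|_{ij}\le\|a\|_i\|b\|_j. \tag{A.1}$$
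Doing the same to the definition of spread, with $z=b(v)$ or $z=a(w)$, gives
$$c\|b\|_j\le\|\langle a,b\rangle\|_{1j}\ \text{ if $a$ is $c$-spread},\qquad c\|a\|_i\le\|\langle a,b\rangle\|_{i1}\ \text{ if $b$ is $c$-spread}. \tag{A.2}$$

Now let $h=\langle f,g\rangle$ and $\hat h=\langle\hat f,\hat g\rangle$, where $f,\hat f:\mathcal W\to\mathbb R^p$ and $g,\hat g:\mathcal V\to\mathbb R^p$. Put $\epsilon_{ij}=\|\hat h-h\|_{ij}$, and suppose that for some $\sigma>0$,
$$\lambda_{\min}(\mathbb E_{\mu_1}[ff^\top])\,\lambda_{\min}(\mathbb E_{\nu_1}[gg^\top])\ge\sigma^2,\qquad \|h\|_{ij}\le M\ \text{ for }(i,j)\ne(2,2). \tag{A.3}$$

**Lemma A.1.** *Under (A.3), we have $\sigma\le M$. If moreover $\epsilon_{11}<\sigma$, then*
$$\epsilon_{22}\le\frac{(M+\epsilon_{12})(M+\epsilon_{21})}{\sigma-\epsilon_{11}}-\frac{M^2}{\sigma}.$$

*Proof.* Replace $(f,g)$ by $(\beta f,g/\beta)$, where $\beta^2=\lambda_{\min}(\mathbb E_{\nu_1}[gg^\top])$. Then $g$ is $1$-spread and $f$ is $\sigma$-spread, so (A.2) gives
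$$\sigma\le\|f\|_1\le M,\qquad \|f\|_2\le M,\qquad\|g\|_2\le M/\sigma .$$

*Step 1: align by least squares.* Let $F=A\hat f$, where $A=\mathbb E_{\nu_1}[gg^\top]^{-1}\,\mathbb E_{\nu_1}[g\hat g^\top]$. For each $w$, the function $\langle F(w),g\rangle$ is the orthogonal projection of $\hat h(w,\cdot)$ onto the span of the coordinates of $g$ in $L^2(\nu_1)$. This projection fixes $h(w,\cdot)$ and does not increase norms. Together with (A.2), this gives
$$\|F-f\|_i\le\|\langle F-f,g\rangle\|_{i1}\le\epsilon_{i1}\qquad(i=1,2). \tag{A.4}$$
By the triangle inequality, $F$ is $(\sigma-\epsilon_{11})$-spread. Its values therefore span $\mathbb R^p$, so the square matrix $A$ is invertible. Setting $G=A^{-\top}\hat g$, we have $\hat h=\langle F,G\rangle$, and hence
$$\hat h-h=\langle F-f,\,g\rangle+\langle F,\,G-g\rangle. \tag{A.5}$$

*Step 2: read (A.5) on two blocks.* On block $(1,2)$, the bounds (A.2), (A.1) and (A.4) give
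$$(\sigma-\epsilon_{11})\|G-g\|_2\le\|\langle F,G-g\rangle\|_{12}\le\epsilon_{12}+\epsilon_{11}\frac M\sigma .$$
On block $(2,2)$, we use (A.1), (A.4) and $\|F\|_2\le M+\epsilon_{21}$ to get
$$\epsilon_{22}\le\epsilon_{21}\frac M\sigma+(M+\epsilon_{21})\,\frac{\epsilon_{12}+\epsilon_{11}M/\sigma}{\sigma-\epsilon_{11}}=\frac{(M+\epsilon_{12})(M+\epsilon_{21})}{\sigma-\epsilon_{11}}-\frac{M^2}{\sigma}.\qquad\blacksquare$$

### A.2 General Combinatorial Extrapolation

For a distribution $\mathcal D$ on $\mathcal W\times\mathcal V$, let $\mathcal R(\hat h;\mathcal D)=\mathbb E_{\mathcal D}[(\hat h-h)^2]$. The next result implies Theorem 2 of Netanyahu et al. (2023).

**Theorem 2.** *Assume (A.3), and let $\mathcal D,\mathcal D'$ satisfy $\sum_{(i,j)\ne(2,2)}\mu_i\otimes\nu_j\ll_\kappa\mathcal D$ and $\mathcal D'\ll_\kappa\sum_{i,j}\mu_i\otimes\nu_j$. If $\mathcal R(\hat h;\mathcal D)\le\sigma^2/(4\kappa)$, then*
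$$\mathcal R(\hat h;\mathcal D')\le\kappa^2\Big(1+16\frac{M^4}{\sigma^4}\Big)\mathcal R(\hat h;\mathcal D).$$

*Proof.* Put $\epsilon^2=\epsilon_{11}^2+\epsilon_{12}^2+\epsilon_{21}^2$. The first coverage condition gives $\epsilon^2\le\kappa\mathcal R(\hat h;\mathcal D)$, so $\epsilon\le\sigma/2$. We also have $\epsilon_{11}+\epsilon_{12}+\epsilon_{21}\le\sqrt3\,\epsilon$ and $\epsilon_{12}\epsilon_{21}\le\epsilon^2/2\le\sigma\epsilon/4$. Since $\sigma\le M$, Lemma A.1 yields
$$\epsilon_{22}\le\frac{M^2\epsilon_{11}+\sigma M(\epsilon_{12}+\epsilon_{21})+\sigma\epsilon_{12}\epsilon_{21}}{\sigma(\sigma-\epsilon_{11})}\le\frac{(\sqrt3+\frac14)M^2\epsilon}{\sigma^2/2}\le\frac{4M^2}{\sigma^2}\,\epsilon .$$
The second coverage condition now gives
$$\mathcal R(\hat h;\mathcal D')\le\kappa(\epsilon^2+\epsilon_{22}^2)\le\kappa^2\Big(1+16\frac{M^4}{\sigma^4}\Big)\mathcal R(\hat h;\mathcal D).\qquad\blacksquare$$

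### A.3 Extrapolation for Transduction

*Proof of Theorem 1.* By Assumption 3.2,
$$\mathcal R(h_\theta;\mathcal D_{\rm train})=\sum_{k=1}^K\mathbb E_{\bar{\mathcal D}_{\rm train}}\big[(\bar h_{\theta,k}-\bar h_{\star,k})^2\big],$$
and the same identity holds for the test distributions. Each training summand is at most $\sigma^2/(4\kappa)$. By Assumptions 3.1–3.3, Theorem 2 applies with $h=\bar h_{\star,k}$, $\hat h=\bar h_{\theta,k}$, $\mathcal D=\bar{\mathcal D}_{\rm train}$ and $\mathcal D'=\bar{\mathcal D}_{\rm test}$. Summing over $k$ finishes the proof. $\blacksquare$

### A.4 Further Remarks on Theorem 1

- The pointwise bound in Assumption 3.2 is used only through (A.3). An $L^2$ bound on the three seen blocks is enough.
- Square-integrability of the learned embeddings is used only to write down $A$. Without it, consider the subspace of $u\in\mathbb R^p$ with $\langle u,\hat g\rangle\in L^2(\nu_1)$. Define $Au$ there as the least-squares coefficient vector of $\langle u,\hat g\rangle$, and extend $A$ linearly to $\mathbb R^p$. When $\epsilon_{i1}$ is finite, $\hat f(w)$ lies in this subspace for $\mu_i$-almost every $w$, and the proof is unchanged.
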